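# The Optimal Sample Size of Useful Randomized Response Schemes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aldà and Simon gave a necessary condition, and a stronger sufficient one, for a class of counting queries to have a private randomized response scheme that is useful on random databases of polynomial size. We close the gap between these conditions and determine the optimal size. First, for every class and every $\varepsilon\le1$, it equals $\ln(1/\beta)/(\alpha\varepsilon\gamma)^2$ up to absolute constants. Here $\alpha$ is the accuracy, $\beta$ the failure probability and $\gamma$ a margin of the class. The lower bound holds even for fully interactive local protocols. Second, we find the leading constant, with error terms that do not depend on the class. As $\varepsilon,\beta\to0$, the optimal scheme needs $(2+o(1))\ln(1/\beta)/(\alpha\varepsilon\kappa)^2$ records, where $\kappa$ is the margin of the best embedding into a Boolean cube. In this limit, interaction saves nothing for balanced classes, and the largest factor it can save in general is exactly 4. Third, we find the leading constant of the optimal scheme at every fixed $\varepsilon$, as $\alpha,\beta\to0$.

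**Keywords:** Local Differential Privacy; Margin Complexity; SQ-dimension; Interaction

## 1. INTRODUCTION

A learning algorithm knows its data and searches for a concept. The analyst of a private database is in the opposite position: she knows a predicate $f$ and wants to find out how many hidden records satisfy it. In a randomized response scheme, each user perturbs his own record before releasing it, and he must do so before $f$ is chosen from a class $\mathcal F$. How many users are needed depends on the geometry of $\mathcal F$.

Aldà and Simon [1] studied this problem for databases whose positive and negative instances are drawn uniformly at random. They call a scheme weakly useful if it tells an all-positive database from an all-negative one, and strongly useful if it estimates the fraction of positive instances, in both cases from polynomially many records. They proved that a private, weakly useful scheme exists only if $\mathcal F$ is weakly SQ-learnable under the uniform distribution. They also designed strongly useful schemes for such classes under additional assumptions. Three questions remain:

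- Which classes, exactly, have useful schemes?
- What is the optimal database size? The upper and lower bounds of [1] are polynomially far apart even for balanced classes.
- Does it help to let the users interact? For other tasks, interaction saves exponential factors [14, 17].

We answer these questions for every class. The lower bounds rest on a simple fact: for every $f$, the uniform distribution is a mixture of the positive and the negative instances of $f$. Running a protocol on uniform data therefore yields one random map that controls its behavior on all queries, and this map yields a linear arrangement for $\mathcal F$.

## 2. DEFINITIONS, FACTS, AND MAIN RESULTS

For a scalar or vector-valued function $a$ and a distribution $P$, we write $a(P)$ for the expectation of $a$ under $P$. We use discrete notation throughout. In the continuous case, probabilities are to be read as densities and sums as integrals.

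We need Bernstein's inequality [6, Section 2.8] in the following form. If $W_1,\dots,W_n$ are independent, $|W_i|\le B$ and $\mathbb E[W_i^2]\le v$, then their average $\bar W$ satisfies

$$\Pr\big[|\bar W-\mathbb E\bar W|\ge a\big]\le2\exp\left(-\frac{na^2}{2(v+Ba/3)}\right).\tag{1}$$

### 2.1 Private Data Analysis

Let $\mathcal X$ be a finite universe with uniform distribution $U$. Let $\mathcal F$ be a non-empty class of predicates $f:\mathcal X\to\{0,1\}$. Constant predicates can be answered without data, so we exclude them.

For $b=0,1$, let $P_{f,b}$ be uniform on $f^{-1}(b)$. For $0\le\omega\le1$, let $P_{f,\omega}=\omega P_{f,1}+(1-\omega)P_{f,0}$. With $w_f=f(U)$, we have $P_{f,w_f}=U$. The class is *balanced* if $w_f=1/2$ for all $f\in\mathcal F$.

A random map $\mathcal M$ on $\mathcal X^n$ is *$\varepsilon$-private* [10] if changing one entry of its input changes the probability of any event by a factor of at most $e^\varepsilon$. For a random map $Z$ on $\mathcal X$, we write $h(z|x)=\Pr[Z(x)=z]$, and $h(z|P)$ for its average over $x\sim P$.

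**Definition 1.** A *randomized response scheme* has the form $\mathcal M(x_1,\dots,x_n)=(Z(x_1),\dots,Z(x_n))$, with independent applications of a random map $Z$. A *local protocol* is any random map whose output probabilities factorize, with non-negative factors, as

$$\Pr[\mathcal M(x_1,\dots,x_n)=t]=\prod_{i=1}^nh_i(t|x_i).\tag{2}$$

Condition (2) is the rectangle property from communication complexity [2]. It covers fully interactive protocols, in which users speak repeatedly, in an adaptively chosen order, with private and public coins. There, $t$ is the transcript and $h_i$ collects the conditional probabilities of the messages of user $i$. Privacy is required only of the transcript as a whole. After discarding impossible transcripts, it says that $0<h_i(t|x)\le e^\varepsilon h_i(t|x')$ for all $i,t,x,x'$.

For $b\in\{0,1\}^n$, let $D_{f,b}$ be the database with independent entries $X_i\sim P_{f,b_i}$. The correct answer to $f$ on this database is $\bar b=\frac1n\sum_ib_i$.

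**Definition 2.** Let $0<\alpha\le1/2$ and $0<\beta<1/2$. We call $\mathcal M$ *$(\alpha,\beta)$-useful* if there are (possibly random) maps $Q_f$ such that, for all $f\in\mathcal F$ and $b\in\{0,1\}^n$,

$$\Pr\big[|Q_f(\mathcal M(D_{f,b}))-\bar b|\ge\alpha\big]\le\beta.$$

We call it *$\beta$-weakly useful* if this holds with $\alpha=1/2$ for the two constant vectors $b$.

Let $n^{\rm rr}$ (resp. $n^{\rm loc}$) be the smallest $n$ for which an $\varepsilon$-private, $(\alpha,\beta)$-useful randomized response scheme (resp. local protocol) exists. The numbers $n^{\rm rr}_{\rm weak}$ and $n^{\rm loc}_{\rm weak}$ are defined analogously.

For a family $(\mathcal F_k)_{k\ge1}$, strong and weak usefulness in the sense of [1] ask for these guarantees from a sample size polynomial in $k,1/\alpha,1/\beta$ onward. The order of the records is not specified in [1]. Our upper bounds hold for every order, and our lower bounds hold already for a uniformly random order.

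### 2.2 Prerequisites from Learning Theory

Let $A_f=2f-1$. For a function $a$ on $\mathcal X$, let

$$\Delta_f(a)=\tfrac12\big(a(P_{f,1})-a(P_{f,0})\big).$$

An arrangement assigns unit vectors $u(x)$ to the instances and unit vectors $v_f$ to the predicates. Choosing each $v_f$ optimally, we obtain two margins:

$$\bar\gamma_{min}=\max_u\min_f\big\|\mathbb E_U[A_f\,u]\big\|_2,\qquad\gamma=\max_u\min_f\|\Delta_f(u)\|_2.$$

The first is the average margin, which governs weak SQ-learnability [16] and appears in the main theorems of [1]. The second gives equal total weight to the positive and the negative instances. It is the optimal value of the auxiliary parameter $\tilde\gamma_{min}$ in [1, Section 5]. The two coincide for balanced classes.

We define the *cube margin* $\kappa\ge0$ by

$$\kappa^2=\max_\lambda\min_f\mathbb E_{s\sim\lambda}\big[\Delta_f(s)^2\big],\tag{3}$$

where $\lambda$ ranges over the distributions on functions $s:\mathcal X\to\{-1,1\}$. Equivalently, $\kappa$ is the supremum of $\min_f\|\Delta_f(u)\|_2$ over all maps $u$ into a cube $\{\pm d^{-1/2}\}^d$ of any dimension $d$.

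**Lemma 1.** *We have $0<\gamma\le1$ and $\sqrt{2/\pi}\,\gamma\le\kappa\le\gamma\le2\bar\gamma_{min}$.*

The proof uses standard rounding and is given in Appendix A.

### 2.3 Outline of the Main Results

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every class $\mathcal F$ and all $0<\varepsilon\le1$, $0<\alpha\le1/2$, $0<\beta\le1/10$,*

$$c\,\frac{\ln(1/\beta)}{\alpha^2\varepsilon^2\gamma^2}\le n^{\rm loc}\le n^{\rm rr}\le C\,\frac{\ln(1/\beta)}{\alpha^2\varepsilon^2\gamma^2}.$$

*The same bounds, with $\alpha=1/2$, hold for weak usefulness.*

**Corollary 1.** *For every $\varepsilon>0$ and every family $(\mathcal F_k)_{k\ge1}$, the following are equivalent:*

1. *The family has a weakly useful $\varepsilon$-private local protocol.*
2. *The family has a strongly useful $\varepsilon$-private randomized response scheme.*
3. *$\gamma(\mathcal F_k)^{-1}$ is polynomially bounded in $k$.*

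Both results are proved in Section 3. No bound on $|\mathcal X_k|$ or $|\mathcal F_k|$ is assumed. The next result, proved in Section 4, gives the leading constant at high privacy.

**Theorem 2.** *Let $N=2\ln(1/\beta)/(\alpha\varepsilon\kappa)^2$. As $\varepsilon,\beta\to0$, the following holds uniformly over all classes and all $0<\alpha\le1/2$:*

1. *$n^{\rm rr}=(1+o(1))N$.*
2. *If $\mathcal F$ is balanced, then $n^{\rm loc}=(1+o(1))N$.*
3. *In general, $n^{\rm loc}\ge(1/4-o(1))N$.*

*The same statements, with $\alpha=1/2$, hold for weak usefulness, and there the constant $1/4$ cannot be increased.*

At a fixed privacy level, a finer parameter is needed. For an $\varepsilon$-private map $Z$ and $0\le w\le1$, let

$$I_f(Z,w)=\sum_z\frac{\big(h(z|P_{f,1})-h(z|P_{f,0})\big)^2}{h(z|P_{f,w})},\qquad V_f(Z,w)=\frac1{I_f(Z,w)}-w(1-w),$$

with $1/0=\infty$. The first quantity is the Fisher information about $w$ in one response. With $Z$ ranging over all $\varepsilon$-private maps, let

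$$V_\varepsilon=\inf_Z\max_f\max_wV_f(Z,w),\qquad V^\circ_\varepsilon=\inf_Z\max_fV_f(Z,1/2).$$

**Theorem 3.** *Fix any $\varepsilon>0$. As $\alpha,\beta\to0$, uniformly over all classes,*

$$n^{\rm rr}=(2+o(1))\,V_\varepsilon\ln(1/\beta)/\alpha^2.$$

*Uniformly over all balanced classes, $n^{\rm loc}\ge(2-o(1))V_\varepsilon^\circ\ln(1/\beta)/\alpha^2\ge(1/2-o(1))\,n^{\rm rr}$.*

The proof is given in Section 5. Because the error terms are uniform, the class may grow arbitrarily fast while the other parameters tend to zero.

Section 6 applies these results to parities, halfspaces and subspaces. It also shows that, for balanced classes of SQ-dimension $d$, the optimal sample size scales between $d$ and $d^3$, and that both extremes occur.

### 2.4 Comparison to Prior Work

Our results strengthen the two main theorems of [1] as follows:

- Theorem 1 of [1] excludes weakly useful schemes when $\bar\gamma_{min}^{-1}$ is super-polynomial. By Lemma 1, this follows from Corollary 1. The corollary also excludes interactive protocols, and it applies to some classes with $\bar\gamma_{min}\ge1/2$ (Section 6).
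- Theorem 2 of [1] assumes balanced classes or error-free arrangements. Its proof already shows that a polynomial bound on $1/\gamma$ suffices, but with a sample size that exceeds ours by a factor proportional to the dimension of the arrangement. After random projection, this factor is $O(\log|\mathcal X|+\gamma^{-2}\log(2|\mathcal F|))$.

The closest later work is by Edmonds, Nikolov and Ullman [11]. They characterize non-interactive local query release on *worst-case* databases by an approximate factorization norm, up to logarithmic losses in sample size and accuracy. That task is tied to agnostic learning [12] and can be far harder than ours, as it is for monomials.

Their main divergence bound involves a norm whose optimal value in our setting is $2\kappa$, by the minimax theorem. For non-interactive protocols and constant $\beta$, the order of magnitude in Theorem 1 can therefore be obtained from their tools and the randomizers of [4, 8]. This gives neither the lower bound under full interaction nor the constants in Theorems 2 and 3.

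Lower bounds for fully interactive protocols were developed in [7, 9, 13] and, by means of Fisher information, in [3]. Our Lemma 2 is a version of the additivity argument in these works. Their results concern specific estimation problems, or a single testing problem known to the protocol, and hold up to constant factors. In particular, Joseph et al. [13] show that interaction is of little help for testing two convex sets of distributions. In our setting, the protocol does not know which pair $P_{f,0},P_{f,1}$ will be tested.

Sharp results are known for a single pair of distributions [15], for distribution estimation by subset selection [24], and for a fixed one-parameter model under sequential interaction [20]. McKenna et al. [18] numerically optimize unbiased schemes for a given workload. We are not aware of earlier leading constants that hold uniformly over all query classes.

## 3. PROOF OF THEOREM 1

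### 3.1 The Upper Bound

Let $\lambda$ be optimal in (3), and let $\theta=\tanh(\varepsilon/2)$. A user with record $x$ draws $s\sim\lambda$ and applies Warner's randomized response [22] to $s(x)$. That is, he releases $Z(x)=(s,Y)$, where $Y\in\{-1,1\}$ has conditional mean $\theta s(x)$. This map is $\varepsilon$-private because $(1+\theta)/(1-\theta)=e^\varepsilon$.

Fix $f$. Let $W=Y\Delta_f(s)$ and $\kappa_f^2=\mathbb E[\Delta_f(s)^2]\ge\kappa^2$. Then $|W|\le1$ and $\mathbb E[W^2]=\kappa_f^2$. If $x\sim P_{f,b}$, the mean of $W$ is $a_b=\theta\,\mathbb E[s(P_{f,b})\Delta_f(s)]$. Hence $a_1-a_0=2\theta\kappa_f^2$.

The estimate $Q_f=(\bar W-a_0)/(a_1-a_0)$ therefore has mean $\bar b$. By (1) with $a=2\alpha\theta\kappa_f^2$, it errs by at least $\alpha$ with probability at most $2\exp(-2n\alpha^2\theta^2\kappa^2/(1+\theta))$. So the scheme is $(\alpha,\beta)$-useful whenever

$$n\ge\frac{(1+\theta)\ln(2/\beta)}{2\alpha^2\theta^2\kappa^2}.\tag{4}$$

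Together with Lemma 1, this proves the upper bound in Theorem 1. Note that $Z$ does not depend on $n$, $\alpha$ or $\beta$.

### 3.2 The Lower Bound

Let $\mathcal M$ be an $\varepsilon$-private local protocol, where $\varepsilon>0$ is arbitrary, and let $\mu$ be a distribution on $\mathcal X$. We define a random map $Z_\mu$ as follows. On input $x$, it places $x$ at a uniformly random position $i$, fills the other positions independently from $\mu$, runs $\mathcal M$, and returns $i$ together with the transcript. This map is $\varepsilon$-private.

Suppose now that $\mu=P_{f,w}$. Let $\Pi_\omega$ be the law of the transcript when the records are i.i.d. from $P_{f,\omega}$, and put

$$g_i(t)=\frac{h_i(t|P_{f,1})-h_i(t|P_{f,0})}{h_i(t|P_{f,w})}.$$

By (2),

$$\Pi_\omega(t)=\Pi_w(t)\prod_{i=1}^n\big(1+(\omega-w)g_i(t)\big).\tag{5}$$

The $i$-th factor equals $h_i(t|P_{f,\omega})/h_i(t|P_{f,w})$, so it is at least $e^{-\varepsilon}$. Also by (2), the labels $f(X_i)$ are independent given $t$, with means

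$$p_i(\omega)=\frac{\omega\,h_i(t|P_{f,1})}{h_i(t|P_{f,\omega})}.\tag{6}$$

**Lemma 2.** *Under $\Pi_w$, we have $\mathbb E[g_i]=0$ and*

$$\mathbb E\Big[\Big(\sum_ig_i\Big)^2\Big]=\mathbb E\Big[\sum_ig_i^2\Big]=nI\quad\text{for}\quad I=I_f(Z_\mu,w).$$

*If $\mathcal M$ is the randomized response scheme with map $Z$, then $I=I_f(Z,w)$.*

PROOF. The function $\Pi_wg_i$ is a difference of two transcript laws. For $i\ne j$, the function $\Pi_wg_ig_j$ is a combination of four transcript laws with signs $+,-,-,+$. Both therefore sum to zero.

Moreover, $\Pr[Z_\mu(x)=(i,t)]=\frac1n\Pi_w(t)h_i(t|x)/h_i(t|\mu)$. This gives $I_f(Z_\mu,w)=\frac1n\sum_i\mathbb E[g_i^2]$. For a randomized response scheme, $h_i(t|x)=h(t_i|x)$, so that $\mathbb E[g_i^2]=I_f(Z,w)$. □

**Lemma 3.** *For every $\varepsilon$-private map $Z$, there is an $f\in\mathcal F$ such that $I_f(Z,w)\le(e^\varepsilon-1)^2\kappa^2$ for all $w$.*

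PROOF. Let $m(z)=\min_xh(z|x)$. By privacy, there are functions $s_z:\mathcal X\to[-1,1]$ such that

$$h(z|x)=m(z)\left(\frac{e^\varepsilon+1}2+\frac{e^\varepsilon-1}2s_z(x)\right).$$

Since $h(z|P_{f,w})\ge m(z)$, we get $I_f(Z,w)\le(e^\varepsilon-1)^2\sum_zm(z)\Delta_f(s_z)^2$.

Draw $z$ with probability proportional to $m(z)$, and round $s_z$ to a random $\pm1$-valued function $s$ with mean $s_z$. By Jensen's inequality and $\sum_zm(z)\le1$, the last sum is at most $\mathbb E[\Delta_f(s)^2]$. By (3), this is at most $\kappa^2$ for some $f$. □

Define the *overlap* $\mathrm{ov}(\omega_0,\omega_1)=\sum_t\min\{\Pi_{\omega_0}(t),\Pi_{\omega_1}(t)\}$. The next two lemmas bound it from below and from above.

**Lemma 4.** *If $\omega_0,\omega_1\in[0,1]$ are within distance $\tau$ of $w$, then $\mathrm{ov}(\omega_0,\omega_1)\ge\exp(-y-y^2/2)$ for $y=\tau\sqrt{e^\varepsilon nI}$.*

PROOF. If $1+a\ge e^{-\varepsilon}$, then $a-\ln(1+a)=\int_0^a\frac{s\,ds}{1+s}\le e^\varepsilon a^2/2$. By (5),

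$$\mathrm{ov}(\omega_0,\omega_1)\ge\mathbb E_{\Pi_w}\exp\left(-\tau\Big|\sum_ig_i\Big|-\frac{e^\varepsilon\tau^2}2\sum_ig_i^2\right).$$

Now apply Jensen's inequality and Lemma 2, which also gives $\mathbb E|\sum_ig_i|\le\sqrt{nI}$. □

**Lemma 5.** *If $\mathcal M$ is $\beta$-weakly useful, then $\mathrm{ov}(0,1)\le2\beta$. If $\mathcal M$ is $(\alpha,\beta)$-useful, then*

$$\lceil2\alpha n\rceil\ge\frac1\varepsilon\ln\frac{1-\beta}\beta.\tag{7}$$

*If in addition $\alpha n\ge(1+\eta)/\eta^2$ for some $\eta>0$, then $\mathrm{ov}(\omega_0,\omega_1)\le4\beta$ for every interval $[\omega_0,\omega_1]\subseteq[0,1]$ of length*

$$\rho=\min\{1,\;2(1+\eta)e^\varepsilon\alpha\}.$$

PROOF. The first claim holds because the two error probabilities of any test sum to at least the overlap.

For (7), compare the all-negative database with one that has $j=\lceil2\alpha n\rceil\le n$ positive records. The event $|Q_f|<\alpha$ has probability at least $1-\beta$ for the first and at most $\beta$ for the second. The two databases can be coupled so as to differ in $j$ entries. Hence $1-\beta\le e^{j\varepsilon}\beta$.

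For $\rho=1$, the last claim follows from the first. Let $\rho<1$ and fix $t$. By (6) and privacy,

$$\frac{d}{d\omega}p_i(\omega)=\frac{h_i(t|P_{f,0})\,h_i(t|P_{f,1})}{h_i(t|P_{f,\omega})^2}\ge e^{-\varepsilon}.$$

Thus $p_i(\omega_1)-p_i(\omega_0)\ge2(1+\eta)\alpha$. Couple the two conditional laws of the labels monotonically, independently for each $i$. The difference between the numbers of positive labels then dominates a binomial variable with parameters $n$ and $2(1+\eta)\alpha$. By Chebyshev's inequality, it is below $2\alpha n$ with probability at most $(1+\eta)/(2\eta^2\alpha n)\le1/2$.

When the difference is at least $2\alpha n$, any answer errs by at least $\alpha$ for one of the two label vectors. So the conditional error probabilities under $\omega_0$ and $\omega_1$ satisfy $e_0(t)+e_1(t)\ge1/2$. An i.i.d. database is a mixture of the databases $D_{f,b}$, and therefore

$$2\beta\ge\sum_t\big(\Pi_{\omega_0}(t)e_0(t)+\Pi_{\omega_1}(t)e_1(t)\big)\ge\tfrac12\mathrm{ov}(\omega_0,\omega_1).\qquad\square$$

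We now combine the lemmas. Apply Lemma 3 to $Z_U$, which does not depend on any query, and let $f$ be the resulting predicate. Since $U=P_{f,w_f}$, we may take $w=w_f$, and then $I\le(e^\varepsilon-1)^2\kappa^2$. Choose an interval of length $\rho$ in $[0,1]$ that contains $w$.

For $0<x\le1$, let $\ell(x)=\big(\sqrt{1+2\ln(1/x)}-1\big)^2$. For $y\ge0$, the inequality $\exp(-y-y^2/2)\le x$ is equivalent to $y^2\ge\ell(x)$. Hence, if $\beta\le1/4$ and $\alpha n\ge(1+\eta)/\eta^2$, Lemmas 4 and 5 give

$$n\ge\frac{\ell(4\beta)}{e^\varepsilon(e^\varepsilon-1)^2\kappa^2\tau^2}\qquad\text{with }\tau=\rho.\tag{8}$$

In the same way, every $\beta$-weakly useful protocol satisfies

$$n\ge\frac{\ell(2\beta)}{e^\varepsilon(e^\varepsilon-1)^2\kappa^2\tau^2}\qquad\text{with }\tau=1.\tag{9}$$

Let $\varepsilon\le1$ and $\beta\le1/10$. Since $\ln9>2$, inequality (7) gives $\alpha n>1$. We may therefore take $\eta=2$, so that $\rho\le6e\alpha$. Furthermore, $\ell(2\beta)\ge\ell(4\beta)=\Omega(\ln(1/\beta))$ and $\kappa\le\gamma$. Theorem 1 follows from (8) and (9). □

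As for Corollary 1, statement 1 implies statement 3 by (9) with $\beta=1/3$. Statement 3 implies statement 2 by (4) and Lemma 1. Statement 2 clearly implies statement 1. □

## 4. PROOF OF THEOREM 2

Since $\theta=(1+o(1))\varepsilon/2$, inequality (4) gives $n^{\rm rr}\le(1+o(1))N$.

For the lower bounds, (7) shows that $\alpha n\to\infty$ at a rate depending only on $\varepsilon$ and $\beta$. We may thus let $\eta\to0$, so that $\rho\le(2+o(1))\alpha$. Both $\ell(4\beta)$ and $\ell(2\beta)$ equal $(2-o(1))\ln(1/\beta)$. Statement 3 now follows from (8) and (9).

The value of $\tau$ in (8) and (9) can be halved whenever we can take $w=1/2$, because the interval can then be centered at $w$. This is possible in two cases:

- If $\mathcal F$ is balanced, then $w_f=1/2$.
- If $\mathcal M$ is a randomized response scheme, we apply Lemma 3 to its own map $Z$. By the last sentence of Lemma 2, the resulting bound on $I$ holds for every $w$.

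This proves statements 1 and 2.

It remains to show that interaction can save a factor arbitrarily close to 4. Fix a small $\delta>0$ and let

$$q=\lceil2/\delta\rceil,\qquad R=\lceil8/\delta^2\rceil,\qquad k=\lceil R/\delta\rceil.$$

Let $\mathcal X=\{1,\dots,q\}^k$, and let $\mathcal F$ consist of the predicates $f_{j,a}$ that test whether coordinate $j$ of a record equals $a$. Writing $x^{(j)}$ for that coordinate, we have

$$\Delta_{f_{j,a}}(u)=\frac q{2(q-1)}\big(\mathbb E_U[u\mid x^{(j)}=a]-\mathbb E_U[u]\big).$$

The $k$ functions $\mathbb E_U[u\mid x^{(j)}]-\mathbb E_U[u]$ are projections of $u$ onto mutually orthogonal subspaces. Averaging over $(j,a)$ gives $\gamma^2\le q^2/(4k(q-1)^2)$. By statement 1,

$$n^{\rm rr}_{\rm weak}\ge(32-o(1))(1-1/q)^2\,k\ln(1/\beta)/\varepsilon^2.\tag{10}$$

We compare this with a two-round protocol. To *examine* coordinate $j$, each user in a group draws a uniformly random $s\in\{-1,1\}^q$. He releases $s$ and a sign $Y$ of conditional mean $\theta s(x^{(j)})$. The *score* of $(j,a)$ is the group average of $Ys(a)/\theta$. Each term has mean $f_{j,a}(x)$ and absolute value $1/\theta$. By Hoeffding's inequality, for a group of size $m$, a deviation of at least $\zeta$ in a given direction has probability at most $\exp(-m\theta^2\zeta^2/2)$.

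Let $m=\lceil2\ln(3/\beta)/((1-\delta)\theta)^2\rceil$. The protocol is as follows:

1. Examine each coordinate with its own group of $m$ users. Flag $j$ if some $(j,a)$ has a score of at least $\delta$.
2. If at most $R$ coordinates are flagged, examine each of them again with $4m$ fresh users.

The answer to $f_{j,a}$ is 1 if $(j,a)$ receives a second score and that score is at least $1/2$. Otherwise it is 0. Each user speaks at most once, so the protocol is $\varepsilon$-private.

On an all-negative database for $f_{j,a}$, an error requires the second score to deviate by $1/2$. This has probability at most $\beta/3$. On an all-positive database, an error requires one of three events:

- Coordinate $j$ is not flagged. This has probability at most $\beta/3$.
- The second score deviates by $1/2$. This has probability at most $\beta/3$.
- At least $R$ other coordinates are flagged. Their scores have mean $1/q\le\delta/2$, so they are flagged independently, each with probability at most $q\beta^{\delta^2/4}$. The event thus has probability at most $(kq)^R\beta^2$, which is at most $\beta/3$ for small $\beta$.

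It follows that

$$n^{\rm loc}_{\rm weak}\le(k+4R)m\le(8+o(1))\frac{1+4\delta}{(1-\delta)^2}\cdot\frac{k\ln(1/\beta)}{\varepsilon^2}.$$

The limiting ratio of this bound to (10) tends to $1/4$ as $\delta\to0$. □

## 5. PROOF OF THEOREM 3

Fix $f$ and an $\varepsilon$-private map $Z$ with $I_f(Z,w)>0$. This condition does not depend on $w$. Call a real function $\phi$ of the response *unbiased* if $\phi(Z(X))$ has mean $b$ for $X\sim P_{f,b}$, $b=0,1$. Let $v_b(\phi)$ be the corresponding variance.

**Lemma 6.** *The function $w\mapsto V_f(Z,w)$ is concave, and it is at least $e^{-\varepsilon}/(e^\varepsilon-1)^2$. Moreover, let $V=\max_wV_f(Z,w)$. Then there is an unbiased $\phi$ with $v_b(\phi)\le V$ and $|\phi-b|\le C_\varepsilon V$ for $b=0,1$, where $C_\varepsilon$ depends only on $\varepsilon$.*

PROOF. Write $h_\omega=h(\cdot|P_{f,\omega})$, $g=(h_1-h_0)/h_w$ and $I=I_f(Z,w)$. Take expectations under $h_w$. Then $\mathbb E[g]=0$, $\mathbb E[g^2]=I$ and $|g|\le e^\varepsilon-1$.

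A function $\phi$ is unbiased if and only if $\mathbb E[\phi]=w$ and $\mathbb E[\phi g]=1$. In that case the Cauchy–Schwarz inequality gives $\mathrm{Var}[\phi]\ge1/I$, with equality for $\phi_w=w+g/I$. By the law of total variance,

$$V_f(Z,w)=\min_{\phi\text{ unbiased}}\big(w\,v_1(\phi)+(1-w)v_0(\phi)\big).$$

As a minimum of affine functions, this is concave. Next,

$$\frac{h_0h_1}{h_w^2}=1+(1-2w)g-w(1-w)g^2\in[e^{-\varepsilon},e^\varepsilon].\tag{11}$$

Taking expectations yields $I\cdot V_f(Z,w)\ge e^{-\varepsilon}$. Since $I\le(e^\varepsilon-1)^2$, the lower bound follows.

The difference $v_1(\phi_w)-v_0(\phi_w)$ is continuous in $w$. If it has a zero, choose $w$ there. Otherwise choose $w=1$ if it is positive and $w=0$ if it is negative. In each case $\max_bv_b(\phi_w)=V_f(Z,w)\le V$. Finally, $|\phi_w-b|\le1+(e^\varepsilon-1)(V+1/4)$, which is at most $C_\varepsilon V$ by the lower bound on $V$. □

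**Lemma 7.** *Fix $\varepsilon>0$ and $0<\delta\le1/2$. Let $\mathcal M$ be an $\varepsilon$-private, $(\alpha,\beta)$-useful local protocol. Let $f\in\mathcal F$ and $\delta\le w\le1-\delta$, and let $I$ be as in Lemma 2. Then $I>0$ and, as $\alpha,\beta\to0$,*

$$n\ge(2-o(1))\left(\frac1I-w(1-w)\right)\frac{\ln(1/\beta)}{\alpha^2},$$

*uniformly over $\mathcal X,\mathcal F,\mathcal M,f$ and $w$.*

The proof is found in Appendix B. We are now ready to prove Theorem 3.

The map from Section 3.1 shows that $V_\varepsilon<\infty$. Choose $Z$ with $\max_{f,w}V_f(Z,w)\le(1+\alpha)V_\varepsilon$. Answer $f$ by averaging the function $\phi$ from Lemma 6 over the responses. Applying (1) to the variables $\phi(Z(X_i))-b_i$ shows that

$$n\ge2(1+\alpha)(1+C_\varepsilon\alpha/3)\,V_\varepsilon\ln(2/\beta)/\alpha^2$$

suffices. This is the upper bound.

Conversely, let $Z$ be the map of a useful scheme. Choose $f$ and $w^*$ with $V_f(Z,w^*)\ge V_\varepsilon$, and put $w=(1-2\delta)w^*+\delta$. By concavity and non-negativity, $V_f(Z,w)\ge(1-2\delta)V_\varepsilon$. Now apply Lemma 7, where $I=I_f(Z,w)$ by Lemma 2. Since $\delta$ is arbitrary, the lower bound follows.

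For a balanced class and an arbitrary local protocol, choose $f$ with $V_f(Z_U,1/2)\ge V_\varepsilon^\circ$ and apply Lemma 7 with $w=1/2$. Finally, $1/2$ is the midpoint of $w$ and $1-w$, so concavity gives $V_f(Z,1/2)\ge V_f(Z,w)/2$. Hence $V_\varepsilon^\circ\ge V_\varepsilon/2$. □

## 6. MARGINS AND SAMPLE SIZES OF SPECIFIC CLASSES

We start with a standard observation. If $f$ is balanced, then $\Delta_f(u)=\mathbb E_U[A_fu]$. Suppose that $\mathcal F$ contains $m$ balanced predicates with correlation matrix $\Gamma=(\mathbb E_U[A_fA_{f'}])$. Summing over them gives $\sum_f\|\Delta_f(u)\|_2^2\le\|\Gamma\|$, where $\|\Gamma\|$ is the spectral norm. Hence

$$\gamma^2\le\|\Gamma\|/m.\tag{12}$$

**Parities.** Let $\mathcal F$ consist of the $2^k-1$ non-constant parities on $\{0,1\}^k$. For fixed $\varepsilon>0$, as $k\to\infty$ and $\alpha,\beta\to0$ in any manner, both $n^{\rm rr}$ and $n^{\rm loc}$ equal

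$$(1+o(1))\,\frac{2^{k-1}\ln(1/\beta)}{\alpha^2\sinh^2(\varepsilon/2)}.$$

For comparison, the lower bound obtained from [1, 10] grows like $2^{k/3}$.

To prove the formula, note that a random variable with values in $[m,e^\varepsilon m]$ and mean $a$ has variance at most $(e^\varepsilon m-a)(a-m)\le a^2\sinh^2(\varepsilon/2)$. By Parseval's identity,

$$\sum_fI_f(Z,1/2)=4\sum_z\frac{\mathrm{Var}_U[h(z|\cdot)]}{h(z|U)}\le4\sinh^2(\varepsilon/2).$$

Subset selection [24] outputs a set of $\lceil2^k/(e^\varepsilon+1)\rceil$ instances, favoring sets that contain $x$ by a factor $e^\varepsilon$. It attains this bound up to a factor $1-o(1)$. It is invariant under permutations of $\mathcal X$. Hence $V_f(Z,w)$ does not depend on $f$ and is symmetric about $w=1/2$, where it is therefore maximal. So $V_\varepsilon$ and $V_\varepsilon^\circ$ both equal $(1+o(1))2^k/(4\sinh^2(\varepsilon/2))$, and Theorem 3 applies.

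**Halfspaces, Monomials and Decision Lists.** Let $\mathcal F$ be any class of non-constant halfspaces over $\{-1,1\}^k$ that contains the $k$ single variables. Then

$$1/(8k)\le\gamma^2\le1/k.$$

The upper bound is (12). For the lower bound, take $u(x)=x/\sqrt k$. Let $f(x)=1$ if and only if $L=\langle v,x\rangle\ge t$, where $\|v\|_2=1$. If $t>0$, then the symmetry of $L$ and Khintchine's inequality [21] give

$$\mathbb E[L\mid L\ge t]\ge\mathbb E[L\mid L>0]\ge\mathbb E|L|\ge1/\sqrt2,$$

while $\mathbb E[L\mid L<t]\le0$. The case $t\le0$ is symmetric. Hence $\langle\Delta_f(u),v\rangle\ge1/\sqrt{8k}$.

In the range of Theorem 1, the optimal sample size is thus $\Theta(k\ln(1/\beta)/(\alpha\varepsilon)^2)$ for monomials, clauses, decision lists and general halfspaces alike. The arrangements in [1, Section 6] lead to a factor $k^3$ for monomials and $k^{2c+1}$ for decision lists with $c$ label changes.

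**Subspaces of Codimension Two.** Let $\chi_a(x)=(-1)^{\langle a,x\rangle}$ on $\mathbb F_2^k$. Let $\mathcal F$ consist of the predicates

$$f=\tfrac14(1+\xi\chi_a)(1+\xi'\chi_{a'}),$$

where $a,a'$ are distinct and non-zero, and $\xi,\xi'\in\{-1,1\}$. Since $w_f=1/4$, a constant arrangement shows that $\bar\gamma_{min}\ge1/2$. On the other hand, in terms of Fourier coefficients,

$$\Delta_f(u)=\tfrac23\big(\xi\hat u(a)+\xi'\hat u(a')+\xi\xi'\hat u(a+a')\big).$$

Averaging the squared norm over the signs and over $a,a'$ gives $\gamma^2\le4/(3(2^k-1))$. This class is weakly SQ-learnable but has no weakly useful private local protocol. The converse of Theorem 1 in [1] is therefore false.

**Classes of a Given SQ-dimension.** The SQ-dimension [5] of $\mathcal F$ is the largest $d$ such that some $d$ predicates in $\mathcal F$ have pairwise correlations of absolute value at most $1/d$. It is known to be polynomially related to the average margin [16], and the two inequalities below follow the standard arguments. The point of the next result is that both exponents are optimal.

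**Theorem 4.** *Every balanced class of SQ-dimension $d$ satisfies $d/2\le\gamma^{-2}\le d(d+1)^2$. For infinitely many $d$, each bound is attained up to a constant factor.*

PROOF. A set of $d$ predicates witnessing the SQ-dimension has $\|\Gamma\|\le2$, so (12) gives the first inequality.

For the second, take an inclusion-maximal subclass with pairwise absolute correlations at most $1/(d+1)$. It has at most $d$ members, and every $f\in\mathcal F$ has absolute correlation above $1/(d+1)$ with one of them. Taking $\lambda$ uniform on their sign functions gives $\gamma^2\ge\kappa^2\ge1/(d(d+1)^2)$.

A class of $d$ parities has $\gamma^{-2}=d$. For the other extreme, we use the equiangular frames that arise from difference sets [23]. Let $d=2^r\ge4$ and

$$B=\{x\in\mathbb F_2^{2r}:x_1x_2+\dots+x_{2r-1}x_{2r}=1\}.$$

The quadratic form is bent. Hence $|B|=d(d-1)/2$ and $|\sum_{x\in B}\chi_a(x)|=d/2$ for all $a\ne0$. On the universe $B\times\mathbb F_2^r\times\{-1,1\}$, consider the $d^3$ balanced sign functions

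$$(x,y,z)\mapsto z\,\chi_a(x)\chi_c(y),\qquad a\in\mathbb F_2^{2r},\ c\in\mathbb F_2^r.$$

Functions with different $c$ are orthogonal. Distinct functions with the same $c$ have absolute correlation $1/(d-1)$. Any set of more than $d$ functions contains two with the same $c$, so the SQ-dimension is exactly $d$.

The matrix $\Gamma$ is block diagonal. Each block equals $HH^\top/|B|$, where $H=(\chi_a(x))_{a,\,x\in B}$ has orthogonal columns of squared length $d^2$. Thus $\|\Gamma\|=2d/(d-1)$, and (12) gives $\gamma^{-2}\ge d^2(d-1)/2$. □

## 7. EFFICIENCY ISSUES

The schemes with optimal leading constants come from optimization problems with exponentially many variables. The bound of Theorem 1 is easier to attain. The value $\gamma^2$ is given by a semidefinite program of size polynomial in $|\mathcal X|$ and $|\mathcal F|$, and for halfspaces the arrangement is explicit.

Given an arrangement with margin $\gamma$, a user draws a standard Gaussian vector $G$. He releases $G$ and a sign $Y$ of conditional mean $\theta\,\mathrm{sign}\langle G,u(x)\rangle$. This is essentially the randomizer of [4, 8].

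The statistic $Y\langle G,v_f\rangle$ has mean $\theta\sqrt{2/\pi}\,\langle u(x),v_f\rangle$. Its absolute value is that of a standard normal variable, so it is sub-Gaussian with an absolute constant. Using it in place of $W$ in Section 3.1 gives the sample size $O(\ln(1/\beta)/(\alpha\theta\gamma)^2)$. The analyst needs only $v_f$ and the two numbers $\langle u(P_{f,b}),v_f\rangle$. If the vectors $G$ are public, each user sends one bit.

## 8. CONCLUSIONS

One margin parameter decides whether a class has a useful private randomized response scheme. For $\varepsilon\le1$, it determines the optimal sample size up to absolute constants, for weak and strong usefulness and with or without interaction. For small failure probability we also found the leading constants, uniformly over all classes. At fixed $\varepsilon$, the constant for interactive protocols is exact for parities. For general balanced classes we have located it only within a factor of 2, and for unbalanced classes only within a factor depending on $\varepsilon$.

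## APPENDIX

## A. PROOF OF LEMMA 1

The bound $\gamma\le1$ is clear. Mapping the instances to distinct standard basis vectors shows that $\gamma>0$. Given $\lambda$, the unit vectors $u(x)=(\sqrt{\lambda(s)}\,s(x))_s$ satisfy $\|\Delta_f(u)\|_2^2=\mathbb E[\Delta_f(s)^2]$. Hence $\kappa\le\gamma$.

For the reverse direction we use Gaussian rounding, as in the proof of Grothendieck's inequality in [19]. Let $u$ attain $\gamma$, and let $v_f$ be the unit vector in the direction of $\Delta_f(u)$. Put $s(x)=\mathrm{sign}\langle G,u(x)\rangle$ for a standard Gaussian vector $G$. Then $\mathbb E[s(x)G]=\sqrt{2/\pi}\,u(x)$. By the Cauchy–Schwarz inequality,

$$\sqrt{\mathbb E[\Delta_f(s)^2]}\ge\mathbb E\big[\Delta_f(s)\langle G,v_f\rangle\big]=\sqrt{2/\pi}\,\|\Delta_f(u)\|_2\ge\sqrt{2/\pi}\,\gamma.$$

Finally, $\mathbb E_U[A_fu]=\Delta_f(u)+(w_f-\frac12)\big(u(P_{f,1})+u(P_{f,0})\big)$. For the unit vectors $u'=(u,1)/\sqrt2$, it follows that

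$$\|\mathbb E_U[A_fu']\|_2\ge\tfrac12\big(\|\mathbb E_U[A_fu]\|_2+|2w_f-1|\big)\ge\tfrac12\|\Delta_f(u)\|_2.$$

Hence $\bar\gamma_{min}\ge\gamma/2$. □

## B. PROOF OF LEMMA 7

If $I=0$, then $\Pi_0=\Pi_1$ by (5), which contradicts Lemma 5. So $I>0$.

The proof changes measure twice, first for the transcript and then for the labels given the transcript. Fix $0<\eta<e^{-\varepsilon}/4$. All terms $O(\cdot)$ and $o(\cdot)$ below are uniform once $\varepsilon,\delta,\eta$ are fixed. By (7), we eventually have $\alpha n\ge1$. Then (8) applies with $\rho\le6e^\varepsilon\alpha$, and since $\kappa\le1$, it gives

$$n\alpha^2\to\infty.\tag{13}$$

Let $\sigma^2=w(1-w)$ and $c=1-\sigma^2I$. For a transcript $t$, put

$$r_i=1+(1-2w)g_i-\sigma^2g_i^2,\qquad R=\frac1n\sum_ir_i,\qquad S=\sum_ig_i,\qquad J=\frac1n\sum_ig_i^2.$$

We have $|g_i|\le e^\varepsilon-1$ and, as in (11), $e^{-\varepsilon}\le r_i\le e^\varepsilon$. By Lemma 2, $c=\mathbb E_{\Pi_w}[R]$, so that $e^{-\varepsilon}\le c\le1$.

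**Step 1: a set of good transcripts.** By Lemma 2 and Markov's inequality, $J\le(1+\eta)I$ holds with $\Pi_w$-probability at least $\eta/2$. Likewise, $S^2\le4nI/\eta$ fails with probability at most $\eta/4$. Hence there are a sign $\xi\in\{-1,1\}$ and a set $T$ with $\Pi_w(T)\ge\eta/8$ such that every $t\in T$ satisfies

$$J\le(1+\eta)I,\qquad S^2\le4nI/\eta,\qquad\Pr\big[\xi(Q_f(t)-w)\le0\big]\ge1/2.$$

The last probability is over the coins of $Q_f$. On $T$, we have $S/n=o(\alpha)$ by (13). Therefore

$$R\ge c-\eta-o(1)\qquad\text{and}\qquad R+\sigma^2I\ge1-\eta-o(1).\tag{14}$$

**Step 2: changing the law of the transcript.** Let

$$\tau=\xi(1+4\eta)\alpha,\qquad\omega=w+\tau,\qquad y=n\tau^2I.$$

For small $\alpha$, we have $0<\omega<1$. Since $\tau g_i=O(\alpha)$, equation (5) gives, for $t\in T$,

$$\ln\frac{\Pi_w(t)}{\Pi_\omega(t)}\le|\tau S|+(1+o(1))\frac{n\tau^2J}2\le2\sqrt{y/\eta}+(1+o(1))(1+\eta)\frac y2.\tag{15}$$

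**Step 3: changing the law of the labels.** Fix $t\in T$, and let the records be i.i.d. from $P_{f,\omega}$. Given $t$, the labels $b_i$ are independent with means $p_i=p_i(\omega)$. From (6) we compute

$$p_i=w+\sigma^2g_i+\frac{\tau r_i}{1+\tau g_i},\qquad p_i(1-p_i)=\frac{\omega(1-\omega)r_i}{(1+\tau g_i)^2}=(1+O(\alpha))\sigma^2r_i.$$

Let $\zeta=\tau I/R=O(\alpha)$ and $q_i=p_i+\zeta p_i(1-p_i)$. For small $\alpha$, we have $0<q_i<1$. Let $\mathbf p$ and $\mathbf q$ be the product distributions on $\{0,1\}^n$ with means $p_i$ and $q_i$, respectively. Then

$$\frac1n\sum_iq_i=w+\frac{\sigma^2S}n+\tau(R+\sigma^2I)+O(\alpha^2).$$

Since $(1+4\eta)(1-\eta)\ge1+2\eta$, it follows from (14) that eventually $\xi\big(\frac1n\sum_iq_i-w\big)\ge(1+\eta)\alpha$. Let $E$ be the event $\xi(\bar b-w)\ge\alpha$. By Chebyshev's inequality and (13),

$$\mathbf q(E)\ge1-\frac1{4n\eta^2\alpha^2}=1-o(1).$$

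The Kullback–Leibler divergence of $\mathrm{Bernoulli}(q)$ from $\mathrm{Bernoulli}(p_i)$ vanishes at $q=p_i$, together with its first derivative in $q$. Its second derivative is $1/(q(1-q))$. For $q$ between $p_i$ and $q_i$, we have $q(1-q)=(1+O(\alpha))p_i(1-p_i)$. Taylor's theorem therefore gives

$$\mathrm{KL}(\mathbf q\|\mathbf p)=(1+o(1))\frac{\zeta^2}2\sum_ip_i(1-p_i)=(1+o(1))\,\frac y2\cdot\frac{1-c}R.$$

By the data processing inequality, $\mathrm{KL}(\mathbf q\|\mathbf p)\ge\mathbf q(E)\ln(1/\mathbf p(E))-\ln2$. Together with (14), this yields

$$\ln\frac1{\mathbf p(E)}\le1+(1+o(1))\,\frac y2\cdot\frac{1-c}{c-2\eta}.\tag{16}$$

**Step 4: conclusion.** If $E$ occurs and $\xi(Q_f(t)-w)\le0$, then the answer errs by at least $\alpha$. Hence $\beta\ge\frac12\sum_{t\in T}\Pi_\omega(t)\,\mathbf p(E)$, where $\mathbf p$ depends on $t$. By (15) and (16),

$$\ln\frac1\beta\le\ln\frac{16}\eta+1+2\sqrt{\frac y\eta}+(1+o(1))\frac{yK}2\qquad\text{for}\quad K=1+\eta+\frac{1-c}{c-2\eta}.$$

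We have $1\le K\le2+2e^\varepsilon$. As $\beta\to0$, the inequality forces $y\to\infty$, so its first three terms on the right are $o(y)$. Therefore

$$(1+4\eta)^2\,n\alpha^2I=y\ge(2-o(1))\frac{\ln(1/\beta)}K.$$

As $\eta\to0$, the number $K$ tends to $1/c$, uniformly for $c\in[e^{-\varepsilon},1]$. Since $\eta$ was arbitrary and $c/I=1/I-w(1-w)$, the lemma follows. □
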